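# Maximizing Any Separable Welfare Function up to a Scaling of Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $m$ indivisible goods to $n$ agents under an arbitrary separable welfare function $\sum_i f_i(v_i(X_i))$, where the $f_i$ are nondecreasing and need not be concave or continuous. Call an allocation *$\alpha$-optimal* if multiplying every agent's utility by $\alpha$ would raise its welfare to at least the optimum.

For monotone submodular valuations with value queries, we compute an $\mathcal O(n^{\varepsilon}+\log n\log m)$-optimal allocation in polynomial time for every fixed $\varepsilon>0$, and an $\mathcal O(\log n\log m)$-optimal allocation in quasi-polynomial time. Both results also allow additive assignment costs. For monotone subadditive valuations with demand queries, we compute an $\mathcal O(\sqrt n\log^3(n+m))$-optimal allocation in polynomial time, which is best possible up to logarithmic factors. All our algorithms are deterministic.

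In particular, every weighted $p$-mean welfare can be approximated within these factors, with constants that depend neither on $p$ nor on the weights. For finite negative $p$, the best published ratio we know of is $\mathcal O(n)$, even for additive valuations.

## 1 Introduction

A set $M$ of $m$ indivisible goods is to be divided among $n$ agents. Agent $i$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. The balance between fairness and efficiency is commonly expressed by a weighted *$p$-mean welfare*
$$M_p(X)=\Big(\sum_{i}\omega_i\,v_i(X_i)^p\Big)^{1/p},\qquad \omega_i>0,\quad \sum_i\omega_i=1 .$$
This is social welfare at $p=1$, Nash welfare in the limit $p\to0$, and max-min welfare (the Santa Claus problem) in the limit $p\to-\infty$.

Chaudhury, Garg and Mehta [CGM21] showed that one method gives an $\mathcal O(n)$ approximation for this whole family under subadditive valuations, together with approximate envy-freeness. Barman et al. [BBKS20] obtained the same ratio independently. Much better ratios are known at $p=1$, $p=0$ and $p=-\infty$, each through a method tailored to that objective. Between Nash welfare and max-min welfare, for example at the harmonic mean, we know of no published improvement on $\mathcal O(n)$, even for additive valuations.

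The matching step of [CGM21] uses little about $p$-means beyond *separability*: the objective is a sum of one term per agent. This leads to the following question.

> *Is every separable welfare function as easy to approximate as max-min welfare?*

We show that, up to logarithmic factors, the best published guarantees for max-min welfare extend to every separable welfare function. This holds for additive, submodular and subadditive valuations.

A general separable objective can encode NP-hard feasibility questions, so its value cannot be approximated multiplicatively. We therefore approximate the utilities and allow *no loss* in the objective. Given nondecreasing functions $f_1,\dots,f_n$, an allocation $X$ is **$\alpha$-optimal** if
$$\sum_i f_i\big(\alpha\, v_i(X_i)\big)\ \ge\ \sum_i f_i\big(v_i(X^*_i)\big)\qquad\text{for every allocation }X^*.$$
For a $p$-mean this is the usual notion of $\alpha$-approximation. Exactness in the objective matters even there, since losing a factor of $2$ in $\sum_i\omega_iv_i^p$ loses a factor of $2^{1/|p|}$ in $M_p$.

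For $p\neq0$, a sublinear ratio is incompatible with envy-freeness up to one good (EF1). Take $2n$ identical goods and positive additive valuations. Every EF1 allocation gives agent 1 at most two goods, although she could get $n+1$ with everyone else getting one. If her values are scaled to be very large (for $p>0$) or very small (for $p<0$), the loss in $M_p$ is $\Omega(n)$. Our framework does accommodate share-based fairness, through individual lower bounds on utilities.

### 1.1 Technical Overview

The functions $v_i$ and $f_i$ are integer valued and are accessed through oracles. The input size $N$ bounds $n$, $m$ and the bit length of all numbers involved. Our main results are the following.

**Theorem 1.** *Let the $v_i$ be monotone submodular, the $f_i$ nondecreasing, and the $c_i$ additive cost functions with nonnegative integer values. For every integer $h\ge1$, a deterministic algorithm using value queries and time $N^{\mathcal O(h)}$ finds an allocation $X$ with*
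$$\sum_i \big(f_i(\alpha\, v_i(X_i))-c_i(X_i)\big)\ \ge\ \max_{X^*}\sum_i \big(f_i(v_i(X^*_i))-c_i(X^*_i)\big),$$
*where $\alpha=\mathcal O(n^{1/h}+\log n\log m)$.*

**Theorem 2.** *Let the $v_i$ be monotone subadditive and the $f_i$ nondecreasing. A deterministic polynomial-time algorithm using value and demand queries finds an $\alpha$-optimal allocation with $\alpha=\mathcal O(\sqrt n\log^3(n+m))$.*

**Corollary 3.** *In the setting of either theorem, and with its $\alpha$, the weighted $p$-mean welfare can be approximated within $4\alpha$, for all rational weights and for $p=-\infty$ or any rational $p\le1$ (written in unary). Moreover, given floors that some allocation meets, we can give every agent $1/\alpha$ of her floor while being within $4\alpha$ of the best allocation that meets the floors.*

Chen et al. [CFH+26, Theorem 1.4] prove that with polynomially many value and demand queries, every algorithm for subadditive max-min welfare has ratio $\Omega(\sqrt{n/\log n})$, already when $m=\Theta(n)$. So Theorem 2 is tight up to logarithmic factors.

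We now sketch the proof. As in [CGM21], the allocation comes from a maximum-weight matching. An agent is matched either to one good or to an *option*, which promises her a certain utility from many small goods. To honour an option we must withdraw goods from the matching. This displaces other agents, who may need options of their own. The resulting trees are familiar from max-min allocation [CCK09, BMR25]. Here, however, every displacement has a cost, gains and costs occur on arbitrary scales, and nothing may be lost overall. Three ideas deal with this.

*First, no good is withdrawn until the end.* We only enlarge a set $S$ of open options, and record how their goods could be withdrawn. The value of a matching is submodular in the available resources, so opening more options never makes a recorded withdrawal more expensive. No accepted step has to be repaired.

*Second, small gains are handled before large ones.* We double a threshold repeatedly, and each time we halve our bound on the number of options of the optimum whose gain exceeds it. The options below the threshold then have small total gain, so they can serve cheaply as inner nodes of trees.

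*Third, two scales cancel each other's error.* A run at scale $u$ either comes within $\mathcal O(u\log n)$ of the optimum, or establishes a surplus of order $u\log n$ over it. We combine the first run of the former kind with the preceding run, whose surplus pays for the error.

### 1.2 Related Work

For max-min welfare, Chakrabarty, Chuzhoy and Khanna [CCK09] gave an $\mathcal O(m^\varepsilon)$ approximation in polynomial time and a polylogarithmic one in quasi-polynomial time for additive valuations. Bamas, Morell and Rohwedder [BMR25] extended both to submodular valuations. These are the closest earlier results. From them we take the split into large and small goods and the use of shallow trees of alternating paths. Their algorithms solve large linear programs and address a feasibility problem, without weights. A constant factor in quasi-polynomial time was recently announced for an arborescence special case [Arb26]. Assignment costs were studied by Rohwedder, Rouhani and Wennmann [RRW25], who gave an $\mathcal O(\log m)$ approximation for budgeted max-min welfare with identical additive valuations.

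For subadditive valuations with demand queries, Chen et al. [CFH+26] obtain $\mathcal O(\sqrt n)$ approximations for max-min welfare and weighted Nash welfare. With value queries alone, the ratio $\mathcal O(n)$ is essentially optimal [BBKS20]. Constant factors are known for subadditive social welfare [Fei09] and Nash welfare [DLRV24] with demand queries, and for submodular weighted Nash welfare [FHLZ25]. We do not improve any of the results in this paragraph.

We also use several standard tools: recursive greedy [CCC+99], exponential congestion prices [AAF+97], slot rounding [ST93], and exchange properties of matchings [Mur03]. Section 3.2 borrows uniform-price demand sets from [Dob07], the peeling of disjoint sets from valuation sketching [BDF+12], and the idea of charging losses to the at most $n$ matched goods from [CFH+26].

## 2 Preliminaries

An allocation consists of disjoint bundles and may leave goods unassigned. We assume $n,m\ge2$, and write $A+r$ and $A-r$ for adding and removing an element. A set function $z$ is *submodular* if $z(A+r)-z(A)$ is nonincreasing in $A\not\ni r$, and *subadditive* if $z(A\cup B)\le z(A)+z(B)$. A *demand query* returns a set maximizing value minus price.

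Let $z$ be monotone submodular with $z(\emptyset)=0$. Order a set $B$ arbitrarily, and let $a(g)$ be the marginal value of $g\in B$ with respect to its predecessors. These *shares* satisfy
$$a(B)=z(B),\qquad 0\le a(g)\le z(g),\qquad z(B')\ge a(B')\ \text{ for all } B'\subseteq B. \tag{1}$$

**Matchings with options.** Both theorems reduce to the following problem.

**Definition 4.** An *option instance* has three kinds of *resources*: the goods $M$, a set $O$ of *options*, each owned by one agent, and a private *fallback* $\bot_i$ for each agent $i$.

- Agent $i$ can be matched to any good, to any of her options, or to $\bot_i$. Matching her to $r$ has an integer weight $w(i,r)$. A *matching* assigns distinct resources to all the agents.
- Each option $o$ has a monotone submodular function $z_o$ on $M$ with $z_o(\emptyset)=0$, and an additive cost function $c_o$ with nonnegative integer values.

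A *solution of coverage $y$* is a matching $\mu$ together with a bundle $B_o\subseteq M$ with $z_o(B_o)\ge y$ for each matched option $o$. These bundles must be pairwise disjoint and contain no matched good. The *weight* of the solution is $w(\mu)-\sum_o c_o(B_o)$.

For $A\subseteq O\cup M$, let $\Phi(A)$ be the maximum weight of a matching that uses only $A$ and fallbacks. For $S\subseteq O$, put $\varphi(S)=\Phi(S\cup M)$. Both functions are monotone.

**Lemma 5.** *Let $Y,Z\subseteq O\cup M$. There is a set $Y'\subseteq Y\setminus Z$ with $|Y'|\ge|Y|-|Z|$ such that every $Y''\subseteq Y'$ satisfies*
$$\Phi(Z\cup Y'')-\Phi(Z)\ \ge\ \sum_{y\in Y''}\big(\Phi(Y)-\Phi(Y-y)\big).$$
*In particular, $\Phi$ and $\varphi$ are submodular.*

*Proof.* Take optimal matchings $\mu_Y$ and $\mu_Z$. For $y\in Y\setminus Z$, let $P_y$ be the component of $y$ in $\mu_Y\triangle\mu_Z$. Either $P_y$ has no edges, or it is a path whose other end is a resource used only by $\mu_Z$. These paths are disjoint. Discard $y$ if that end lies in $Z\setminus Y$, and let $Y'$ be the rest. Then $|Y'|\ge|Y\setminus Z|-|Z\setminus Y|=|Y|-|Z|$.

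For $y\in Y'$, switching $\mu_Y$ along $P_y$ gives a matching for $Y-y$. Hence
$$w(\mu_Y\cap P_y)-w(\mu_Z\cap P_y)\ge\Phi(Y)-\Phi(Y-y).$$
Switching $\mu_Z$ along all $P_y$ with $y\in Y''$ proves the inequality. If $Z\subseteq Y$, then $Y'=Y\setminus Z$, and taking $|Y''|=1$ gives submodularity. ∎

**Parameters.** For an integer $h\ge1$, set
$$L=\lfloor\log_2 n\rfloor+1,\qquad \lambda=\lceil\log_2(8m)\rceil,\qquad \beta=18L\lambda,\qquad \theta=\tfrac1{250},$$
$$\zeta=\frac{\theta}{2\beta},\qquad k=\max\{9,\lceil(4n)^{1/h}\rceil\},\qquad \eta=\min\Big\{\zeta,\frac1{2k}\Big\}.$$

## 3 Algorithm

We first prove the following theorem. Sections 3.1–3.3 derive the main results from it.

**Theorem 6.** *Consider an option instance of size $N$ with $z_o(g)\le\eta$ for all options $o$ and goods $g$. In time $N^{\mathcal O(h)}$ we can find a solution of coverage $\zeta$ whose weight is at least that of every solution of coverage $1$.*

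For the analysis, fix a solution of coverage $1$, with matched options $S^*$ and bundles $B^*_o$. Put
$$R^*=\bigcup_{o\in S^*}B^*_o,\qquad c^*=\sum_{o\in S^*}c_o(B^*_o),$$
$$\Omega=\Phi\big(S^*\cup (M\setminus R^*)\big)-c^*,\qquad \Gamma=\varphi(S^*)-\Omega\ \ge 0.$$
It suffices to reach weight $\Omega$.

**Paths and prices.** The algorithm maintains a growing set $S$ of *open* options. The other options are *closed*. The *gain* of an option is $\pi_S(o)=\varphi(S+o)-\varphi(S)$, and it can only decrease as $S$ grows. We set $\pi_S=0$ on goods and fallbacks.

Let $\mu$ be an optimal matching for $S\cup M$. A *source* is a resource not used by $\mu$. It is *free* unless it is a closed option. A *path* is a sequence $P=(r_0,\dots,r_s)$ of distinct resources, with $s\ge 0$, such that:

- $r_0$ is a source and the *end* $r_s$ is a good;
- each $r_j$ with $j\ge1$ is a good whose holder in $\mu$ can be matched to $r_{j-1}$.

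Moving the holder of each $r_j$ to $r_{j-1}$ gives a matching $\mu_P$ that leaves $r_s$ unused. Define
$$\tau(P)=w(\mu)-w(\mu_P),\qquad \ell(P)=\tau(P)+\pi_S(r_0).$$
Since $w(\mu_P)\le\varphi(S)+\pi_S(r_0)$, we have $\ell(P)\ge0$.

Each good has a price $q(g)>0$, and $q(P)$ is the total price of the goods on $P$. The *charge* of $P$ to an option $o$ is
$$\ell(P)+c_o(r_s)+q(P).$$
To *buy* $P$ is to pay its charge and double the price of every good on it. The total price then rises by at most the payment. A cheapest path with given endpoints can be found by a shortest-path computation, because optimality of $\mu$ excludes negative cycles.

**Building one option.** The following procedure changes neither $S$ nor $\mu$.

> **Build$(o,d)$**
> 1. If $d=0$, fail. Otherwise set $B\gets\emptyset$.
> 2. While $z_o(B)<\theta$:
>    - For every good $g$ with $\delta_g=z_o(B+g)-z_o(B)>0$ and every source $r$ with a path to $g$, simulate the following *trial* from the current prices. Buy a cheapest path from $r$ to $g$ for $o$. Then, if $r$ is closed, run Build$(r,d-1)$.
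>    - If no trial succeeds, fail. Otherwise execute the successful trial minimizing (total payment)$/\delta_g$, and add its good $g$ to $B$.
> 3. Record $B$ as a bundle for $o$.

The running time is $N^{\mathcal O(d)}$. After a successful call, $o$ and every closed source of a bought path have a bundle of coverage at least $\theta$. Bundles may overlap, but each occurrence of a good in a bundle comes with its own purchase of a path ending there.

**Definition 7.** There are no certificates of depth $0$. For $d\ge1$, a *certificate of depth $d$* for $o$ consists of:

- a set $B^\circ$ with $z_o(B^\circ)\ge\frac12$;
- for each $g\in B^\circ$, a path $P_g$ ending in $g$, charged to $o$;
- for each $P_g$ with a closed source, a certificate of depth $d-1$ for that source.

All paths in the certificate, at all depths, must be pairwise disjoint. Its *charge* is the sum of their charges.

**Lemma 8.** *If $o$ has a certificate of depth $d$ and charge $C$ at the current prices, then Build$(o,d)$ succeeds and pays at most $C/24$.*

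*Proof.* We use induction on $d$, the case $d=0$ being vacuous. Consider an iteration that starts with bundle $B$, after a total payment of $E$. The paths of the certificate are disjoint, so its charge is now at most $C+E$. For $g\in B^\circ$, let $C_g$ be the current charge of $P_g$ plus that of the certificate of its source, if there is one. Thus $\sum_gC_g\le C+E$.

Suppose $\delta_g>0$, and consider the trial for $g$ and the source of $P_g$. Its first purchase costs at most the charge of $P_g$, and raises the total price by at most that much. Afterwards, the certificate of the source has charge at most $C_g$. By induction, the trial succeeds and pays at most $2C_g$ in total.

By submodularity, $\sum_{g\in B^\circ}\delta_g\ge\frac12-\theta\ge\frac25$. So the executed trial, with marginal value $\delta$, pays at most $5\delta(C+E)$. It therefore multiplies $C+E$ by at most $e^{5\delta}$. The values $\delta$ sum to at most $\theta+\eta\le2\theta$. Hence the final payment is at most $(e^{10\theta}-1)C\le C/24$. ∎

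**A run at scale $u$.** A run is a sequence of *phases*, grouped into *stages* $j=1,\dots,L$. Put $\nu_j=2^{L-j}$ and $x_j=u/\nu_j$.

> **Run$(u)$**
>
> Set $S\gets\emptyset$ and $j\gets1$. Repeat the following phase until $j>L$ or $8L$ phases have been saturated.
> 1. Compute $\mu$ for $S$. Set every price to $Lu/m$, and set $Q\gets\emptyset$.
> 2. While $|Q|<3\nu_j$ and some option $o$ not yet tried in this phase has $\pi_{S\cup Q}(o)>x_j$:
>    - Try such an option with the largest $\pi_{S\cup Q}(o)$, by running Build$(o,h)$.
>    - If the call succeeds and pays at most $Lu/\nu_j$, *accept* it and add $o$ to $Q$. Otherwise *reject* $o$ and undo the call.
> 3. Add to $S$ every option that received a bundle in an accepted call.
> 4. If $|Q|=3\nu_j$, the phase is *saturated*. Otherwise set $j\gets j+1$.

**Observation 9.** *A run has at most $9L$ phases. In each phase the accepted calls pay at most $3Lu$, the final total price is at most $4Lu$, and every good lies on at most $\lambda$ of the paths they buy.*

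*Proof.* At most $8L$ phases are saturated, and at most $L$ are not. A phase accepts at most $3\nu_j$ calls, each paying at most $Lu/\nu_j$, and the total price starts at $Lu$. A price that starts at $Lu/m$ can therefore double at most $\log_2(4m)$ times. ∎

We next show that both kinds of phases make progress. In stage $j$, call $o\in S^*$ *urgent* if $\pi_S(o)>x_j$.

**Lemma 10.** *Assume $\Gamma\le6Lu$. Suppose that at the start of an unsaturated phase of stage $j$, fewer than $2\nu_j$ options are urgent, and the other options of $S^*$ have total gain at most $2Lu$. Then fewer than $\nu_j$ options are urgent after the phase.*

*Proof.* Write $\nu=\nu_j$, and let $S$ and $\mu$ be as at the start of the phase. We construct disjoint certificates for most urgent options.

*Paths.* Let $\mu^*$ be an optimal matching for $S\cup S^*\cup(M\setminus R^*)$. For $g\in R^*$, the component of $g$ in $\mu\triangle\mu^*$ gives a path $P_g$ ending in $g$. Indeed, an inner resource of the component is adjacent to two agents and so is a good. If $\mu$ does not use $g$, then $P_g=(g)$. These paths are pairwise disjoint, and their closed sources lie in $S^*\setminus S$.

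Switch $\mu^*$ back to $\mu$ on every $P_g$ with $\tau(P_g)>0$. The result is a matching for $S\cup S^*\cup M$. Together with submodularity, this gives
$$\sum_{g\in R^*}\max\{\tau(P_g),0\}\ \le\ \Phi(S\cup S^*\cup M)-\Phi\big(S\cup S^*\cup(M\setminus R^*)\big)\ \le\ \Gamma-c^*. \tag{2}$$

*Certificates.* Fix shares on each $B^*_o$ as in (1). No option is *$0$-sound*. For $d\ge1$, call $o\in S^*\setminus S$ *$d$-sound* if the following goods have total share at least $\frac12$: those $g\in B^*_o$ for which $P_g$ starts at a free source or at a non-urgent $(d-1)$-sound option.

Let $b_d$ be the number of options in $S^*\setminus S$ that are not $d$-sound. Shares are at most $1/(2k)$. So for $d\ge1$, the bundle of each such option receives at least $k$ paths from closed sources that are urgent or not $(d-1)$-sound. Each source starts at most one path, and hence $kb_d\le2\nu+b_{d-1}$. Since $b_0\le n$,
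$$b_h\le\frac{2\nu}{k-1}+\frac n{k^h}\le\frac\nu4+\frac14\le\frac\nu2 .$$

Unfolding the definition of soundness gives a tree of paths for each urgent $h$-sound option. In these trees only the roots are urgent. Call $o$ the *parent* of $o'$ if $o'$ is the source of $P_g$ for some $g\in B^*_o$. Parents are unique, and following parents from a non-root node reaches its root as the first urgent option. Thus no option, and no path, occurs twice among all the trees. By (1), the trees are mutually disjoint certificates of depth $h$.

*Counting rejections.* At the final prices of the phase, the total charge of these certificates is at most
$$(\Gamma-c^*)+2Lu+c^*+4Lu\le12Lu.$$
The four terms bound the losses $\tau$ (by (2)), the gains of the sources, the costs, and the prices. Between calls, prices never decrease within the phase. So by Lemma 8, the certificate of a rejected option has final charge greater than $24Lu/\nu$. Hence fewer than $\nu/2$ urgent $h$-sound options are rejected, and fewer than $\nu$ urgent options are rejected in all.

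After the phase, accepted options have gain $0$. Untried options have gain at most $x_j$, because the phase is unsaturated. So only rejected options can remain urgent. ∎

**Lemma 11.** *Let a saturated phase of stage $j$ start from $S$ and accept $Q$. Then every $T\subseteq O$ with $|T|\le2\nu_j$ satisfies $\varphi(S\cup Q\cup T)\ge\varphi(S\cup T)+u$.*

*Proof.* Let $Q_i$ consist of the first $i$ accepted options. We claim that $Q_i$ maximizes $\varphi(S\cup Y)$ over all $i$-element sets $Y\subseteq Q$. Given such a $Y$, apply Lemma 5 to $S\cup M\cup Y$ and $S\cup M\cup Q_{i-1}$. It yields $y\in Y\setminus Q_{i-1}$ with
$$\varphi(S\cup Y)\le\varphi\big(S\cup (Y-y)\big)+\pi_{S\cup Q_{i-1}}(y)\le\varphi(S\cup Q_i).$$
The last step uses induction, together with the fact that $y$ was still untried when the $i$-th accepted option was selected. This proves the claim.

The last accepted option had gain above $x_j$. By the claim, removing any single option from $Q$ therefore lowers $\varphi(S\cup Q)$ by more than $x_j$. Now apply Lemma 5 to $S\cup M\cup Q$ and $S\cup M\cup T$. It gives at least $3\nu_j-2\nu_j=\nu_j$ options of $Q$ whose addition raises $\varphi(S\cup T)$ by at least $\nu_jx_j=u$. ∎

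**Lemma 12.** *The final set $S$ of Run$(u)$ satisfies at least one of*
$$\text{(a)}\ \ \sum_{o\in S^*}\pi_S(o)\le2Lu,\qquad\qquad\text{(b)}\ \ \varphi(S\cup S^*)\ge\Omega+6Lu .$$

*Proof.* If $\Gamma>6Lu$, then (b) holds by monotonicity. So assume $\Gamma\le6Lu$. Let $T_1=S^*$, and let $T_{j+1}$ be the set of urgent options at the end of stage $j$. Gains decrease and thresholds increase. Hence $T_1\supseteq T_2\supseteq\cdots$, and all options that are urgent during stage $j$ lie in $T_j$.

We show by induction that $|T_j|<2\nu_j$. For $j=1$ this holds because $n<2^L$. During stage $j$, an option in $T_s\setminus T_{s+1}$ with $s<j$ has gain at most $x_s$, and a non-urgent option in $T_j$ has gain at most $x_j$. So the non-urgent options of $S^*$ have total gain at most
$$\sum_{s\le j}|T_s|\,x_s\le2Lu. \tag{3}$$
Lemma 10, applied to the last phase of the stage, gives $|T_{j+1}|<\nu_j$. This completes the induction.

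If the run finishes stage $L$, then $T_{L+1}=\emptyset$ because $\nu_L=1$, and (3) gives (a).

Otherwise $8L$ phases were saturated. We follow the quantity $\varphi(S\cup T_j)$, where $j$ is the current stage. It starts at $\varphi(S^*)\ge\Omega$ and does not decrease when $S$ grows. By Lemma 11, each saturated phase raises it by at least $u$. Replacing $T_j$ by $T_{j+1}$ lowers it by at most $|T_j|x_j\le2u$, by submodularity. It therefore ends at $\Omega+8Lu-2Lu$ or more, which implies (b). ∎

**Withdrawing the goods.** We now turn the overlapping bundles into disjoint ones.

**Lemma 13.** *Take one or two runs at scales at most $u$, and let $S$ be the union of their final sets. From them we can compute, in polynomial time, a solution of coverage $\zeta$ and weight at least $\varphi(S)-Lu$.*

*Proof.* Consider one phase, starting from $S_0\subseteq S$ with matching $\mu$. Let $\mathcal P$ be the multiset of paths bought by its accepted calls, and let $e(g)$ be the number of them ending in $g$. Identifying matchings with their incidence vectors, put
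$$y=\mu+\frac1\lambda\sum_{P\in\mathcal P}(\mu_P-\mu).$$
Every good lies on at most $\lambda$ of these paths. So $y$ is nonnegative, matches each agent fully, and uses each good $g$ to an extent of at most $1-e(g)/\lambda$. By integrality of the bipartite matching polytope, $y$ is the mean of a random matching $\mu'$.

Let $F$ be the set of options outside $S_0$ that $\mu'$ uses. Then $F\subseteq S$, since all closed sources were opened at the end of the phase. Let $R$ be the set of goods that $\mu'$ leaves unused. By submodularity,
$$\begin{aligned}\varphi(S)-\Phi\big(S\cup(M\setminus R)\big)&\le\varphi(S_0\cup F)-\Phi\big(S_0\cup F\cup(M\setminus R)\big)\\&\le w(\mu)+\sum_{o\in F}\pi_{S_0}(o)-w(\mu').\end{aligned}$$
The last expression has expectation $\frac1\lambda\sum_{P\in\mathcal P}\ell(P)$. Now average optimal matchings for $S\cup(M\setminus R)$ over the random set $R$. The result is a fractional matching for $S\cup M$ of weight at least $\varphi(S)-\frac1\lambda\sum_{P\in\mathcal P}\ell(P)$, which uses each $g$ to an extent of at most $1-e(g)/\lambda$.

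Next average these fractional matchings over all phases, padding to exactly $18L$ terms with an optimal matching for $S\cup M$. From now on, let $\mathcal P$ and $e$ refer to all phases together. We obtain a fractional matching of weight at least $\varphi(S)-\frac1\beta\sum_{P\in\mathcal P}\ell(P)$ that leaves at least $e(g)/\beta$ of each good $g$ unused.

For each $o\in S$, take one of its recorded bundles and sort it by decreasing share. Cut it into consecutive groups of $\beta$ goods, the last of which may be incomplete. For each complete group create a *slot*, which is a new agent who can be matched to any good $g$ of the group, with weight $-c_o(g)$. Give each slot $1/\beta$ of each of its goods. This fits, because $g$ lies in at most $e(g)$ of the chosen bundles.

All agents and slots are now fractionally matched. The terms $\ell$ and $c_o$ were included in the payments. So by Observation 9, the total weight is at least
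$$\varphi(S)-\frac{18L\cdot3Lu}{\beta}=\varphi(S)-\frac{3Lu}\lambda\ge\varphi(S)-Lu .$$

The algorithm simply computes a maximum-weight matching of all agents and slots into $S$, $M$ and the fallbacks. By integrality, it has at least this weight. Each matched option receives the goods of its slots. The other slots are discarded, which cannot lower the weight.

The good chosen from a group has share at least $1/\beta$ times the total share of the next group. All groups together have share at least $\theta$, and the first has share at most $\beta\eta$. By (1), each matched option has coverage at least $(\theta-\beta\eta)/\beta\ge\zeta$. ∎

**Combining two scales.** The complete algorithm is as follows.

> **Algorithm 1**
> 1. Let $u_s=2^s/(4L)$, and let $J\ge0$ be the least integer with $2Lu_J\ge n\,(\varphi(O)-\varphi(\emptyset))$.
> 2. For $s=0,\dots,J$, execute Run$(u_s)$, and call its final set $S_s$.
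> 3. Apply Lemma 13 to run $0$, and to each pair of runs $s-1,s$. Return the heaviest solution.

*Proof of Theorem 6.* The number $J$ is polynomial in $N$, so the running time is $N^{\mathcal O(h)}$. Run $J$ satisfies alternative (a) of Lemma 12, since no gain exceeds $\varphi(O)-\varphi(\emptyset)$. Let $s$ be the first run that satisfies (a).

If $s=0$, then $\varphi(S_0)\ge\varphi(S_0\cup S^*)-2Lu_0\ge\Omega-\frac12$. Lemma 13 gives weight at least $\Omega-\frac34$. Weights are integers, so the weight is at least $\Omega$.

If $s\ge1$, then run $s-1$ satisfies (b). By submodularity,
$$\varphi(S_{s-1}\cup S_s)\ \ge\ \varphi(S_{s-1}\cup S_s\cup S^*)-\sum_{o\in S^*}\pi_{S_s}(o)\ \ge\ \Omega+6Lu_{s-1}-2Lu_s\ =\ \Omega+Lu_s .$$
Lemma 13 now gives weight at least $\Omega$. ∎

### 3.1 Case of Submodular Valuations

A *level* of agent $i$ is a number $t\in\{1,2,4,\dots\}$ with $t\le v_i(M)$.

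*Proof of Theorem 1.* Let $\alpha=2/\eta=\mathcal O(n^{1/h}+\log n\log m)$. For each level $t$, give agent $i$ an option $o$ with
$$z_o(B)=\tfrac1t\,v_i\big(\{g\in B:v_i(g)\le\eta t\}\big),\qquad c_o=c_i,\qquad w(i,o)=f_i(2t).$$
Set $w(i,g)=f_i(\alpha v_i(g))-c_i(g)$ for goods, and $w(i,\bot_i)=f_i(0)$.

Any allocation $X^*$ yields a solution of coverage $1$, as follows. If $v_i(X^*_i)=0$, match $i$ to $\bot_i$. Otherwise choose the level $t$ with $t\le v_i(X^*_i)<2t$.

- If some $g\in X_i^*$ has $v_i(g)>\eta t$, match $i$ to $g$. Here $\alpha v_i(g)>2t$.
- If not, match $i$ to her option of level $t$, with bundle $X^*_i$.

In every case, agent $i$ contributes at least $f_i(v_i(X^*_i))-c_i(X^*_i)$ to the weight.

Now take the solution given by Theorem 6. Let $X_i$ be the good matched to $i$, the bundle of her matched option, or the empty set if she is matched to $\bot_i$. An option of level $t$ gives $\alpha v_i(X_i)\ge\alpha\zeta t\ge2t$. So $\sum_i\big(f_i(\alpha v_i(X_i))-c_i(X_i)\big)$ is at least the weight of that solution. ∎

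### 3.2 Case of Subadditive Valuations

In [CGM21], an agent can count on a constant fraction of $1/n$ of her value for all but her $n$ favourite goods. With demand queries we find a baseline of a similar kind, which becomes the fallback. Every level above the baseline is represented by an additive option.

Take $h=2$, and set
$$\kappa=\lceil\sqrt n\rceil,\qquad\Lambda=\lceil\log_2m\rceil+2,\qquad\Delta=3\kappa+\Lambda,$$
$$\rho=\max\Big\{\frac{8\Lambda}\eta,\ \frac{32\Lambda\kappa}\zeta,\ 64\Lambda^2\Delta\Big\},\qquad\alpha=2\rho=\mathcal O\big(\sqrt n\log^3(n+m)\big).$$

**Uniform prices.** Fix an agent with valuation $v$, and a level $t$. Call a good $g$ *small* if $v(g)\le t/\rho$. The *grid* consists of the prices $t/2,t/4,\dots,t/2^\Lambda$. For a set $A$ of small goods, let $D_A(s)$ maximize $v(D)-s|D|$ over $D\subseteq A$, and let $U_A(s)$ be the maximum. One demand query finds $D_A(s)$, using prohibitive prices outside $A$.

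Write $D=D_A(s)$. By subadditivity and optimality,
$$v(D')\ge v(D)-v(D\setminus D')\ge s|D'|\qquad\text{for all }D'\subseteq D. \tag{4}$$
In particular, $s\le t/\rho$ whenever $D\neq\emptyset$. We also have $U_A(s)-U_A(2s)\le s|D_A(s)|$ and $U_A(t)=0$. Summing over grid prices gives, for every grid price $\sigma$,
$$U_A(\sigma)\le\Lambda\cdot\max\{s|D_A(s)| : s\ge\sigma\text{ in the grid}\}. \tag{5}$$

**Peeling.** For each grid price $\sigma$, start with $A$ equal to the set of all small goods, and repeat the following step at most $\kappa$ times. If some grid price $s\ge\sigma$ has $s|D_A(s)|\ge t/(8\Lambda^2)$, record the pair $(s,D_A(s))$ and remove $D_A(s)$ from $A$. If there is no such price, stop.

The recorded pairs $(s_j,D_j)$ have disjoint sets. Call the peeling *rich* if it records $\kappa$ pairs. If it is not rich, define the additive function
$$z_{t,\sigma}(B)=\frac{8\Lambda}t\sum_js_j|B\cap D_j| .$$
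Its value on a single good is at most $8\Lambda/\rho\le\eta$.

**Lemma 14.** *If $Y$ consists of small goods and $v(Y)\ge t$, then for some grid price $\sigma$ the peeling is rich or $z_{t,\sigma}(Y)\ge1$.*

*Proof.* Since $2^{\Lambda-1}\ge2m$, we have $U_Y(t/2^{\Lambda-1})\ge t/2$. By (5), there is a grid price $\sigma$ such that $Y'=D_Y(2\sigma)$ satisfies $\sigma|Y'|\ge t/(4\Lambda)$.

Suppose the peeling for $\sigma$ is not rich, and let $A$ be its final set. By (5) and the stopping rule, $U_A(\sigma)\le t/(8\Lambda)$. By (4) at price $2\sigma$,
$$\sigma|Y'\cap A|\le v(Y'\cap A)-\sigma|Y'\cap A|\le t/(8\Lambda).$$
Thus $\sigma|Y'\setminus A|\ge t/(8\Lambda)$. Every good of $Y'\setminus A$ lies in some $D_j$, and $s_j\ge\sigma$. Hence $z_{t,\sigma}(Y)\ge1$. ∎

*Proof of Theorem 2.* For each peeling $(t,\sigma)$ of agent $i$ that is not rich, give her an option with function $z_{t,\sigma}$, zero costs and weight $f_i(2t)$. Let $t_i$ be her largest level with a rich peeling, or $0$ if there is none. Set $w(i,\bot_i)=f_i(2t_i)$ and $w(i,g)=f_i(\alpha v_i(g))$.

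Consider any allocation $X^*$. Match the agents with value $0$ to their fallbacks. For any other agent $i$, choose the level $t$ with $t\le v_i(X^*_i)<2t$. If $X^*_i$ contains a good that is not small, match her to it. Otherwise, by Lemma 14, either $t_i\ge t$ and we match her to $\bot_i$, or $X^*_i$ gives coverage $1$ to one of her options of level $t$ and we match her to that option. This solution has coverage $1$ and weight at least $\sum_if_i(v_i(X^*_i))$.

Now take the solution given by Theorem 6, and let $H$ be its set of matched goods, so $|H|\le n$. Agents matched to goods keep them. It remains to give value $t/\rho$, from $M\setminus H$, to each agent matched to an option of level $t$ or to a fallback with $t=t_i>0$.

*Agents matched to options.* The bundle $B$ of such an agent has $z_{t,\sigma}(B)\ge\zeta$. So some recorded pair has $s_j|B\cap D_j|\ge\zeta t/(8\Lambda\kappa)\ge4t/\rho$. Give her half of each good in $B\cap D_j$. These sets are pairwise disjoint and avoid $H$.

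*Agents matched to fallbacks.* The $\kappa$ disjoint sets of a rich peeling at level $t$ satisfy
$$\sum_js_j|D_j\cap H|\le\frac{nt}\rho\le\frac{\kappa t}{32\Lambda^2}.$$
So at least $\kappa/2$ of them have $s_j|D_j\setminus H|\ge t/(16\Lambda^2)$. In turn, each such agent picks, among these sets $D_j\setminus H$, one that minimizes $\sum_{g\in D_j\setminus H}2^{\mathrm{load}(g)}$. Here $\mathrm{load}(g)$ counts the earlier picks containing $g$.

Each pick multiplies $\sum_{g\in M}2^{\mathrm{load}(g)}$ by at most $1+2/\kappa$. The sum therefore ends at no more than $me^{2\kappa}$, and every load is at most $\Delta$. Give the agent $1/(2\Delta)$ of each good she picked.

No good is used more than once in total. For every agent of either kind, her fractional number of goods times her price $s_j$ is at least $2t/\rho$. By integrality of flows, we can assign whole goods, each to an agent who held part of it, so that every agent gets at least her fractional number rounded down. By (4) and $s_j\le t/\rho$, each agent then has value at least $t/\rho$. ∎

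### 3.3 Case of Generalized $p$-Means

*Proof of Corollary 3.* Suppose first that there are no floors. We may assume that the optimum is positive. For $p=-\infty$, try every power of two $t\le\min_i v_i(M)$, with $f_i(y)=0$ for $y\ge t$ and $f_i(y)=-1$ otherwise. The best result is a $2\alpha$-approximation.

For finite $p$, let $\psi(y)$ be $y^p$, $\log_2y$ or $-y^p$, according as $p>0$, $p=0$ or $p<0$. For $y\ge1$, let $\bar y$ be $y$ rounded down to a power of two, and put
$$f_i(y)=\lfloor K\omega_i\psi(\bar y)\rfloor .$$
Choose the integer $K$ so that $K\omega_i(\psi(y/2)-\psi(y/4))\ge n$ for all $i$ and all $1\le y\le v_i(M)$. For $y<1$, put $f_i(y)=0$ if $p>0$. If $p\le0$, use instead a negative penalty that outweighs the range of all other terms, so that every agent gets positive value. All these integers can be computed in polynomial time.

An $\alpha$-optimal allocation $X$ and an optimal allocation $X^*$ then satisfy
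$$\sum_i\omega_i\psi\big(\alpha v_i(X_i)\big)\ \ge\ \sum_i\omega_i\psi\big(v_i(X^*_i)/2\big)-\frac nK\ \ge\ \sum_i\omega_i\psi\big(v_i(X^*_i)/4\big).$$
This says that $M_p(X)\ge M_p(X^*)/(4\alpha)$.

To impose floors, subtract a still larger penalty from $f_i(y)$ whenever $y$ is below the floor of agent $i$. The functions remain nondecreasing. An $\alpha$-optimal allocation avoids this penalty, so $\alpha v_i(X_i)$ meets every floor. The comparison above then applies to the best $X^*$ that meets the floors. ∎

**Remark.** Theorem 1 also covers objectives that are not means.

- Suppose each agent has a utility target and a prize for meeting it. Step functions $f_i$ collect at least the *full* optimal prize, with the targets divided by $\alpha$.
- Suppose the assignment costs must stay within a budget $C$. Take $f_i(y)=0$ for $y\ge t$ and $f_i(y)=-(C+1)$ otherwise, and try all powers of two $t$. The best result within the budget is a $2\alpha$-approximation for the budgeted Santa Claus problem of [RRW25], now with unrelated submodular valuations.
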